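# Convergence and Equilibrium Selection without Limit Sets or Separatrices in Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Before learning dynamics can be ranked by the equilibria they select, they must be shown to select one. Sakos et al. (2024) proved that *q-replicator dynamics* (QRD) converge pointwise to Nash equilibria in perfectly-regular potential games. They then showed that, in symmetric 2×2 coordination games, gradient descent (GD) outperforms replicator dynamics (RD) exactly when the payoff-dominant equilibrium is risk-dominant. We give short, self-contained proofs of both theorems. Convergence follows, for all $q\ge0$ at once, by counting the time a trajectory spends in a slab. The comparison follows from one polynomial identity, without computing the separatrix of RD. We also recover the tight bound of 2 on the Average Price of Anarchy of GD. Finally, a separate short argument proves that performance in these games is monotone in $q$, which had been observed numerically.

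## 1 Introduction

Potential games typically have many Nash equilibria (NE), of very different quality. An average-case analysis of learning in such games therefore has two tasks. It must show that every trajectory settles at a single equilibrium, and it must measure the set of initial conditions that lead to each one.

Sakos et al. (2024) carry out both tasks for QRD, a family that contains GD ($q=0$), RD ($q=1$) and the log-barrier dynamics ($q=2$). They use the theory of $\omega$-limit sets for the first task, and constants of motion and stable manifolds for the second. We ask how much of this machinery the results require.

**Model and Contributions.** We work in their model and assume none of their lemmas.

Our first result is their convergence theorem (their Theorem 3.2, our Theorem 3.1). The original proof imports a finiteness theorem from Swenson et al. (2020) and a description of $\omega$-limit sets from Mertikopoulos & Sandholm (2018, Proposition 6.4). It then uses the connectedness of limit sets, separates $q=0$ from $q>0$, and analyzes the rest-point equations. We replace the dynamical part by one observation: a trajectory has bounded speed and can spend only finite time in a compact set free of restricted equilibria, so none of its coordinates can oscillate. The full proof uses only compactness, calculus and the inverse function theorem. It has no cases in $q$, and it needs neither uniqueness of solutions nor continuity of the vector field. It therefore also handles trajectories that reach the boundary in finite time, as they can when $q<1$.

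Our second result is their comparison of GD and RD (their Theorem 4.6, our Theorem 4.1). The original proof constructs an invariant function, defines the separatrix of RD implicitly, and locates it through integral estimates and a case analysis. We only check the direction in which RD crosses one straight line. Their bound on the Average Price of Anarchy follows at once (Theorem 4.2). Theorem 4.3 extends the comparison to all pairs of parameters, and is not needed for the other results.

**Related Work.** The increase of the potential along QRD is standard (Mertikopoulos & Sandholm, 2018), as is the isolation of regular equilibria (Harsanyi, 1973; Swenson et al., 2020). Counting crossings of an interval is a classical device, familiar from Doob's martingale convergence theorem and used for gradient methods by Bertsekas & Tsitsiklis (2000). Our identification of the limit adapts the folk-theorem argument for RD (Hofbauer & Sigmund, 1998, Theorem 7.2.1), as do Sakos et al. For follow-the-regularized-leader with the Euclidean regularizer, Anagnostides et al. (2026) prove convergence without any regularity assumption, by means of a Łojasiewicz inequality. That result concerns $q=0$ only.

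On equilibrium selection, the closest precursor is Panageas & Piliouras (2016). They bound the regions of attraction of RD in diagonal coordination games by invariant polytopes, one of which is cut off by the same line that we use. The weak inclusion in our proof of Theorem 4.1 is thus in substance theirs. We observe that this polytope is exactly a region of attraction of GD, and we give an identity that yields the strict comparison in both directions. Constants of motion are used to describe such regions by Zhang & Hofbauer (2015), Sakos et al. (2024) and Hirota (2026). We use one only for Theorem 4.3.

## 2 Preliminaries: Games and Learning Dynamics

**Game-theoretic model.** Each of finitely many agents $k$ has a finite action set $\mathcal A_k$ and a payoff function $u_k$. Mixed profiles form a product of simplices $\mathcal X=\prod_k\mathcal X_k$, and we write $v_{ka}(x):=u_k(a,x_{-k})$. In a *potential game* there is a multilinear function $\Phi$ with

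$$v_{ka}-v_{kb}=\frac{\partial\Phi}{\partial x_{ka}}-\frac{\partial\Phi}{\partial x_{kb}}\qquad\text{for all }k\text{ and all }a,b\in\mathcal A_k.\tag{1}$$

**Regular and restricted equilibria.** A profile is a NE if every action in its support is a best response. A *restriction* of the game is obtained by replacing each $\mathcal A_k$ by a nonempty subset. The NE of restrictions, or *restricted equilibria*, form the set

$$E:=\{x\in\mathcal X:\ v_{ka}(x)=v_{kb}(x)\text{ for all }k\text{ and all }a,b\in\operatorname{supp}x_k\}.$$

**Definition 2.1** (Perfect regularity; Sakos et al., 2024). A NE is *regular* if two conditions hold. It is *quasi-strict*, meaning that every pure best response has positive probability. Moreover, the Hessian of $\Phi$ there, in affine coordinates on the face spanned by its support, is nonsingular. A *perfectly-regular potential game* (PRPG) is a potential game in which every NE of every restriction is regular.

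**Learning model.** For $q\ge0$, the $q$-replicator dynamics are

$$\dot x_{ka}=x_{ka}^q\,g_{ka}(x),\qquad g_{ka}(x):=v_{ka}(x)-\frac{\sum_b x_{kb}^q\,v_{kb}(x)}{\sum_b x_{kb}^q}.\tag{QRD}$$

We set $0^q=0$ also for $q=0$. A *trajectory* is a locally absolutely continuous path $x:[0,\infty)\to\mathcal X$ that satisfies (QRD) for almost every $t$. Fix $L>0$ with $|g_{ka}|\le L$ on $\mathcal X$, so that $|\dot x_{ka}|\le L$. For an agent with two actions, (QRD) reads

$$\dot x_{k1}=m_q(x_{k1})(v_{k1}-v_{k2}),\qquad m_q(z):=\frac{z^q(1-z)^q}{z^q+(1-z)^q}\in[0,1].\tag{2}$$

**Behavior at the boundary.** When $q<1$, a trajectory can reach the boundary, and (QRD) alone does not determine how it continues. We allow every continuation except those that abandon a profitable action forever.

**Definition 2.2** (Stalling). A trajectory *stalls* if there are $k$, $a$ and $\varepsilon>0$ such that $x_{ka}(t)=0$ and $g_{ka}(x(t))\ge\varepsilon$ for all large $t$.

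**Proposition 2.3** (The standard dynamics do not stall). *Let $x(0)\in\operatorname{int}\mathcal X$. Each of the following is a trajectory that does not stall:*

1. *for $q\ge1$, the unique solution of (QRD);*
2. *for $q=0$, any solution of the projected gradient dynamics;*
3. *for $0\le q<1$, the path of continuous-time follow-the-regularized-leader with regularizer $\sum_a x_{ka}^{2-q}/((1-q)(2-q))$.*

The proof is in Appendix A.2. For $q>0$, the argument of Sakos et al. takes trajectories to remain interior, and such trajectories never stall. Excluding stalling loses nothing: for $q>0$ the function $g$ is continuous, and it is nonpositive at every NE, so a stalling trajectory cannot converge to a NE. Example A.1 shows that such solutions of (QRD) exist when $0<q<1$, so they must be excluded from any statement of the theorem.

## 3 Pointwise Convergence of QRD

We first show that the outcome of learning is well defined.

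**Theorem 3.1** (Pointwise convergence to NE). *Consider any PRPG and any $q\ge0$. The set $E$ is finite, and every trajectory converges to a point of $E$. If the trajectory does not stall, its limit is a NE. In particular, the dynamics of Proposition 2.3 converge pointwise to a NE from every interior initial condition, and the set of all their limits is finite.*

The proof (Appendix A.1) has three steps. First, regularity makes $E$ finite. Second, away from $E$ the potential grows at a rate bounded below, so only finite time can be spent there. An oscillating coordinate would cross a slab that misses $E$ infinitely often, which takes infinite time. Third, if the limit were not a NE, the probability of some best response would eventually grow at least linearly.

## 4 Performance of the Selected Equilibrium

### 4.1 Regions of attraction and average performance

Consider a symmetric 2×2 coordination game whose payoff matrix $B$ satisfies $B_{11}>B_{21}$, $B_{22}>B_{12}$ and $B_{22}>B_{11}$. Sakos et al. normalize these to the games $\Gamma_{w,\beta}$ with $B=\begin{pmatrix}1&0\\ \beta&w\end{pmatrix}$ and $\beta<1<w$. (At $\beta=1$ the game is not regular, and at $w=1$ the two pure NE have equal welfare.) The comparison below does not need this normalization.

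Let $x,y$ be the agents' probabilities of the first action, and put

$$\kappa:=B_{11}-B_{21}+B_{22}-B_{12}>0,\qquad \alpha:=(B_{22}-B_{12})/\kappa\in(0,1).$$

The function $\kappa(x-\alpha)(y-\alpha)$ is a potential, and the NE are $(0,0)$, $(\alpha,\alpha)$ and $(1,1)$. The game is a PRPG, since the Hessian at $(\alpha,\alpha)$ is nonsingular and every other NE of a restriction is strict. The NE $(0,0)$ is payoff-dominant. It is risk-dominant when $\alpha>1/2$, with a tie at $\alpha=1/2$. After rescaling time by $\kappa$, equation (2) becomes

$$\dot x=m_q(x)(y-\alpha),\qquad \dot y=m_q(y)(x-\alpha).\tag{3}$$

From now on, trajectories do not stall. The *region of attraction* $R_q(e)$ is the set of initial points in $(0,1)^2$ that lead to the NE $e$. The proofs show that it does not depend on the continuation at the boundary. With $\mu$ the uniform measure and $\mathrm{SW}=u_1+u_2$, define

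$$\mathrm{APM}_q:=\sum_{e}\mu(R_q(e))\,\mathrm{SW}(e),\qquad \mathrm{APoA}_q:=\frac{\max\mathrm{SW}}{\mathrm{APM}_q}.$$

### 4.2 Ranking the dynamics in 2×2 games

**GD versus RD.** Risk-dominance decides which of the two performs better.

**Theorem 4.1** (Comparison of GD and RD). *The difference $\mathrm{APM}_0-\mathrm{APM}_1$ has the same sign as $\alpha-1/2$. In particular, it vanishes exactly when $\alpha=1/2$.*

The proof follows the single quantity $s:=x+y-2\alpha$. In the open square,

$$\text{GD: }\ \dot s=\tfrac12 s,\qquad\qquad \text{RD: }\ \dot s=\tfrac12\big(x(1-y)+y(1-x)\big)\,s+\big(\alpha-\tfrac12\big)(x-y)^2.\tag{4}$$

So GD never crosses the line $s=0$, while RD crosses it only toward the risk-dominated pure NE. Appendix B gives the complete proofs for this section.

**Application: APoA.** Since the regions of GD are separated by a straight line, their areas are explicit.

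**Theorem 4.2** (Sakos et al., 2024, Theorem 4.8). *In every game $\Gamma_{w,\beta}$ with $\alpha\ge1/2$, we have $\mathrm{APoA}_0<2$. The constant 2 is best possible.*

**Monotonicity in $q$.** Sakos et al. report numerical evidence that the same ranking holds across the whole family. We confirm this.

**Theorem 4.3** (Comparison of all QRD). *For all $0\le p<q$, the difference $\mathrm{APM}_p-\mathrm{APM}_q$ has the same sign as $\alpha-1/2$.*

Here the outcome is decided by comparing $\alpha$ with a weighted mean of the interval between $x$ and $y$. Raising $q$ moves this mean away from $1/2$.

## 5 Conclusion

Pointwise convergence of QRD rests on a bounded potential, a bounded speed and finitely many restricted equilibria. The ranking of GD and RD rests on the sign of one term in (4). The convergence argument works in every dimension, whereas the rankings use both symmetry and the restriction to two actions. Whether a comparable sign argument exists for larger games remains open.

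## A Proofs and Materials: Sections 2 and 3

### A.1 Proof of Theorem 3.1

**Step 1: $E$ is finite.** Otherwise there are distinct points $x^j\in E$, with a common support $S=\prod_kS_k$, that converge to some $z$. By continuity, all actions in $S_k$ earn the same payoff at $z$. So $z$ is a NE of the restriction to $S$ at which every action is a best response, and quasi-strictness gives $\operatorname{supp}z=S$. By (1), $z$ and all $x^j$ are critical points of $\Phi$ on the open face spanned by $S$. But the Hessian at $z$ is nonsingular, so the gradient on this face is injective near $z$, a contradiction.

**Step 2: every trajectory converges.** By (1), $g_{ka}-\partial\Phi/\partial x_{ka}$ does not depend on $a$. Since $\sum_a\dot x_{ka}=0$, for almost every $t$ we have

$$\frac{d}{dt}\Phi(x)=\sum_{k,a}g_{ka}(x)\,\dot x_{ka}=\sum_{k,a}x_{ka}^q\,g_{ka}(x)^2=:D(x)\ge0.$$

If $x^j\to z$ and $D(x^j)\to0$, then $g_{ka}(x^j)\to0$ for every $a\in\operatorname{supp}z_k$. As $g_{ka}-g_{kb}=v_{ka}-v_{kb}$, this forces $z\in E$. Hence $D$ has a positive lower bound on each compact subset of $\mathcal X\setminus E$. Because $\Phi$ is bounded,

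$$\text{the trajectory spends finite total time in each compact subset of }\mathcal X\setminus E.\tag{5}$$

Suppose that some coordinate $x_{ka}(t)$ does not converge. Since $E$ is finite, we can choose $c<d$ strictly between its lower and upper limits so that the slab $\{z\in\mathcal X: c\le z_{ka}\le d\}$ misses $E$. The trajectory crosses this slab infinitely often, and each crossing takes time at least $(d-c)/L$. This contradicts (5). Thus $x(t)$ has a limit $x^*$, and (5) also gives $x^*\in E$.

**Step 3: the limit is a NE.** Suppose that the trajectory does not stall and that $x^*$ is not a NE. Then some agent $k$ has a best response $a$ to $x^*$ that earns strictly more than some action in $\operatorname{supp}x_k^*$. Write

$$g_{ka}(x)=\frac{\sum_b x_{kb}^q\,\big(v_{ka}(x)-v_{kb}(x)\big)}{\sum_b x_{kb}^q}.$$

As $t\to\infty$, each term of the numerator has nonnegative lower limit, and one has a positive limit. The denominator lies in $(0,|\mathcal A_k|]$. So there are $\varepsilon>0$ and $T$ with $g_{ka}(x(t))\ge\varepsilon$ for all $t\ge T$. Since the trajectory does not stall, we may increase $T$ so that $x_{ka}(T)>0$. From then on $x_{ka}$ is nondecreasing, and hence $\dot x_{ka}\ge\varepsilon\,x_{ka}(T)^q>0$ almost everywhere. This contradicts $x_{ka}\le1$. ∎

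### A.2 Boundary conventions

*Proof of Proposition 2.3.* (1) The vector field is smooth in the interior, and $\dot x_{ka}\ge-Lx_{ka}$. So $x_{ka}(t)\ge x_{ka}(0)e^{-Lt}$, and the solution is unique, global and interior.

For the other parts, consider a time $t>0$ at which the path is differentiable. Every vanishing coordinate is at a minimum, so it has derivative zero. Suppose that $\dot x_{ka}=x_{ka}^q(v_{ka}-\lambda_k)$ on the support, for some number $\lambda_k$. Summing over $a$ then identifies $\lambda_k$ as the weighted average in (QRD), so (QRD) holds at $t$.

(2) Here $\dot x_k$ is the Euclidean projection of $v_k$ onto the tangent cone of $\mathcal X_k$. For some $\lambda_k$, its coordinates are $v_{ka}-\lambda_k$ on the support and $\max\{v_{ka}-\lambda_k,0\}$ off the support. Thus (QRD) holds almost everywhere, and $g_{ka}\le0$ at almost every time with $x_{ka}=0$.

(3) Here scores evolve by $\dot\zeta_{ka}=v_{ka}(x)$ from $\zeta_{ka}(0)=x_{ka}(0)^{1-q}/(1-q)$, and $x_k$ maximizes $\langle\zeta_k,x_k\rangle$ minus the regularizer (cf. Mertikopoulos & Sandholm, 2016). The regularizer is strongly convex, so $x$ is a Lipschitz function of $\zeta$ and there is a unique global solution. The optimality conditions read

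$$x_{ka}^{1-q}/(1-q)=\max\{\zeta_{ka}-\nu_k,\,0\}$$

for a multiplier $\nu_k$. Solving for $\nu_k$ from a positive coordinate shows that it is locally Lipschitz, and differentiable wherever $x$ is. Differentiating on the support gives $\dot x_{ka}=x_{ka}^q(v_{ka}-\dot\nu_k)$. So, almost everywhere, (QRD) holds and $\frac{d}{dt}(\zeta_{ka}-\nu_k)=g_{ka}$ for every $a$. Stalling would give $\zeta_{ka}-\nu_k\to\infty$ with $x_{ka}=0$, contrary to the optimality conditions. ∎

**Example A.1** (A stalling solution). Let $0<q<1$, and give two agents with two actions each the common payoff $x(2y-1)+y$. Every restriction has a unique NE, which is strict, so this is a PRPG. The dynamics are $\dot x=m_q(x)(2y-1)$ and $\dot y=m_q(y)(2x+1)$.

Start at $(\delta,1/8)$. Until time $1/24$ we have $y\le1/4$, and so $\dot x\le-m_q(x)/2$. Since $\int_0^\delta dz/m_q(z)\to0$ as $\delta\to0$, for small $\delta$ the coordinate $x$ reaches $0$ within this time. Keeping $x=0$ afterwards solves (QRD) and leads to $(0,1)$, which is not a NE.

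## B Proofs: Section 4

We will use the following *quadrant rule*. If a trajectory of (3) reaches a point other than $(\alpha,\alpha)$ with $x,y\ge\alpha$, then its limit is $(1,1)$. Indeed, say $x>\alpha$ at that point. As long as $x>\alpha$, we have $\dot y\ge0$, hence $y\ge\alpha$, hence $\dot x\ge0$. So $x$ never decreases, and Theorem 3.1 leaves only the limit $(1,1)$. Likewise, a point other than $(\alpha,\alpha)$ with $x,y\le\alpha$ leads to $(0,0)$.

*Proof of Theorem 4.1.* Substituting $y-\alpha=(s+y-x)/2$ and $x-\alpha=(s+x-y)/2$ in (3) gives

$$2\dot s=\big(m_q(x)+m_q(y)\big)s+\big(m_q(x)-m_q(y)\big)(y-x).$$

In the open square $m_0=1/2$. For $m_1(z)=z(1-z)$, the last product equals $(x-y)^2(s+2\alpha-1)$. This proves (4).

*The regions of GD.* If $s(0)=0$, then $s\equiv0$ and $\dot x=(\alpha-x)/2$, so the limit is $(\alpha,\alpha)$. Otherwise $|s|$ grows exponentially, and the trajectory reaches the boundary with the sign of $s$ unchanged. A coordinate can arrive at $1$ only when the other is at least $\alpha$, and at $0$ only when the other is at most $\alpha$. By the quadrant rule,

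$$R_0(1,1)=\{s>0\},\qquad R_0(0,0)=\{s<0\}.\tag{6}$$

*The regions of RD.* Choose $\sigma\in\{1,-1\}$ with $\sigma(\alpha-1/2)\ge0$, and let $e$ be the unique NE at which $\sigma s>0$. By (4), once $\sigma s$ is positive it never decreases, so the limit is $e$. Therefore $R_0(e)\subseteq R_1(e)$. If $\alpha=1/2$, both choices of $\sigma$ are allowed, and (6) gives $\mathrm{APM}_0=\mathrm{APM}_1$.

If $\alpha\ne1/2$, start at an interior point with $s=0$ and $x\ne y$. By (4), $\sigma s>0$ at some later time. By continuous dependence, the same holds for a disc of initial points centered there. Half of this disc lies outside $R_0(e)$, so $\mu(R_1(e))>\mu(R_0(e))$.

*The mixed NE is negligible.* Let $\ell(z):=\log\frac{z}{1-z}$, and take two RD trajectories that start with $x<x'$ and $y<y'$. The gaps $\ell(x')-\ell(x)$ and $\ell(y')-\ell(y)$ have derivatives $y'-y$ and $x'-x$, so both stay positive and increase. The two trajectories therefore cannot both tend to $(\alpha,\alpha)$. Thus the Borel set $R_1(\alpha,\alpha)$ meets each line of slope one at most once, and it is null by Fubini's theorem.

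Consequently, for $q\in\{0,1\}$ the two pure regions have total measure one, and

$$\mathrm{APM}_q=2B_{22}-2(B_{22}-B_{11})\,\mu(R_q(1,1)).\tag{7}$$

Since $e=(1,1)$ when $\alpha>1/2$ and $e=(0,0)$ when $\alpha<1/2$, the theorem follows. ∎

*Proof of Theorem 4.2.* By (6), $R_0(1,1)$ is a triangle of area $2(1-\alpha)^2\le1/2$. By (7),

$$\mathrm{APoA}_0=\frac{w}{w-2(w-1)(1-\alpha)^2}\le\frac{2w}{w+1}<2.$$

For $\beta=2-w$ and $w\to\infty$, we have $\alpha=w/(2w-1)\downarrow1/2$, and the ratio tends to $2$. ∎

*Proof of Theorem 4.3.* On $(0,1)$, put $\rho_q(z):=1/m_q(z)=z^{-q}+(1-z)^{-q}$. Let $M_q(x,y)$ be the mean of the distribution with density proportional to $\rho_q$ on the interval between $x$ and $y$, with $M_q(x,x)=x$. This function is continuous and symmetric. It is strictly increasing in each variable, since moving an endpoint to the right adds mass above the mean or removes mass below it.

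*The limit is $(0,0)$, $(\alpha,\alpha)$ or $(1,1)$ according as the initial value of $M_q-\alpha$ is negative, zero or positive.* By the quadrant rule and symmetry, it suffices to treat $x<\alpha<y$. While this order persists, $x$ increases and $y$ decreases, so the trajectory stays interior. Consider

$$F:=\int_x^y(z-\alpha)\rho_q(z)\,dz,$$

which is, up to sign, the invariant of Sakos et al. It has the sign of $M_q-\alpha$, and $\dot F=(y-\alpha)(x-\alpha)-(x-\alpha)(y-\alpha)=0$. If $x$ reaches $\alpha$ first, then $F>0$ and the limit is $(1,1)$. If $y$ does, then $F<0$ and the limit is $(0,0)$. Otherwise the limit satisfies $x\le\alpha\le y$, so it is $(\alpha,\alpha)$ and $F=0$. This proves the claim. Level sets of $M_q$ are null by strict monotonicity, so (7) holds for every $q$.

Since $\rho_q(1-z)=\rho_q(z)$, we have $M_q(1-x,1-y)=1-M_q(x,y)$. Hence $M_q-1/2$ has the sign of $x+y-1$, which settles the case $\alpha=1/2$.

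*If $x<y$ and $x+y>1$, then $M_q>M_p$.* Let $Z$ have density proportional to $\rho_p$ on $[x,y]$, and put $U:=|Z-1/2|$. Write $\rho_q(Z)/\rho_p(Z)=r(U)$. The function $r$ is strictly increasing, because

$$\rho_q(z)=2\,\big(z(1-z)\big)^{-q/2}\cosh\big(q\,\ell(z)/2\big)$$

and $\cosh(q\tau)/\cosh(p\tau)$ has logarithmic derivative $q\tanh(q\tau)-p\tanh(p\tau)\ge0$ for $\tau\ge0$. For $u\ge0$, let $f(u):=u$ if $u>1/2-x$, and $f(u):=0$ otherwise. When $x<1/2$, the symmetric subinterval $[x,1-x]$ contributes nothing to the mean of $Z-1/2$ under either weight. So in all cases

$$M_p-\tfrac12=\mathbb E f(U),\qquad M_q-\tfrac12=\frac{\mathbb E[f(U)r(U)]}{\mathbb E\,r(U)}.$$

The function $f$ is nondecreasing, and $f(U)$ is not almost surely constant. With $U'$ an independent copy of $U$, Chebyshev's covariance argument gives

$$2\operatorname{Cov}\big(f(U),r(U)\big)=\mathbb E\big[(f(U)-f(U'))(r(U)-r(U'))\big]>0,$$

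and hence $M_q>M_p$.

Now let $\alpha>1/2$. The inequality just proved gives $\{M_p>\alpha\}\subseteq\{M_q>\alpha\}$. For $y$ slightly above $\alpha$ we have $M_p(\alpha/2,y)<\alpha<M_p(\alpha,y)$, so $M_p(x,y)=\alpha<M_q(x,y)$ for some $x<\alpha$. Decreasing $x$ slightly shows that the open set $\{M_p<\alpha<M_q\}$ is nonempty. Thus $\mu(R_q(1,1))>\mu(R_p(1,1))$. For $\alpha<1/2$, the reflection $(x,y,\alpha)\mapsto(1-x,1-y,1-\alpha)$ gives $\mu(R_q(0,0))>\mu(R_p(0,0))$. In both cases (7) completes the proof. ∎
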